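# When Can a Low-Rank Metric Update Be Optimized Globally?

Claude

*Autonomous unpublished manuscript*

## Abstract

Can the best metric update of a given rank be found without an eigengap? We consider a smooth, strongly convex spectral regularizer with convex supervision, and measure error against the improvement that one more column would bring. Tractability changes at Schatten exponent two. Suppose the supervision Hessian is dominated by an operator of bounded Schatten $p$-norm, with $p<2$. A deterministic algorithm then reaches any fixed fraction of that improvement at the prescribed rank, using polynomially many operations. It also matches the rank-$r$ optimum with $r+1$ columns. Under quadratic growth and a Lipschitz Hessian, it converges linearly to the rank-$r$ minimizer. For $p\ge2$, no such approximation scheme exists unless P = NP. The positive results cover LogDet metric learning at every fixed supervision weight, for all ranks and any number of triplets with normalized features. Exact minimization in that model is NP-hard at every positive weight. The main step shows that every substantially better update lies within a dimension-free distance of a second-order stationary point.

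## 1 Introduction

A metric $I+W$ learned under the constraint $\operatorname{rank}W\le r$ must leave some useful directions out. Supervision can make a poor choice of directions locally optimal. Hu (2026) proves that a sufficiently large eigengap at the rank cutoff prevents this. The same paper exhibits suboptimal local minima, and global minima that its certificate cannot recognize. It leaves open how to optimize when the eigengap is small.

A block version of Hu's two-dimensional example shows what decides this question. Take $d=2r$ and minimize

$$\tfrac12\|W\|_F^2-\langle\operatorname{diag}(I,(1+\delta)I),W\rangle+\delta\|W_{12}\|_F^2$$

over positive semidefinite (PSD) matrices of rank at most $r$. The blocks are $r\times r$ and $0<\delta\le1$. The point $\operatorname{diag}(I,0)$ is second-order stationary. The optimum $\operatorname{diag}(0,(1+\delta)I)$ is better by an amount of order $r\delta$. Keeping the wrong point stable takes curvature $\delta$ in $r^2$ directions, one for each pair of an occupied and an omitted mode. The Schatten $p$-norm of this curvature is $T=\delta r^{2/p}$, so the error has order $Tr^{1-2/p}$. For $p<2$, a mistake involving many directions must be cheap.

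We prove this for every second-order point and every competitor. A costly mistake can therefore be repaired inside a ball whose radius does not depend on the dimension or the rank. Although the ball has high dimension, we can search it with a list of candidates whose length is also independent of both. The result is an approximation scheme at the prescribed rank. A hardness reduction with the same scaling $Tr^{1-2/p}$ shows that the range $p<2$ cannot be enlarged.

## 2 Related Work

**LogDet metric learning.** The objective goes back to Davis et al. (2007), and low-rank variants to Kulis et al. (2009). Our starting point is Hu (2026). From that paper we take the linearization of supervision, the rotation of an occupied mode toward an omitted one, and the use of Frobenius Lipschitz bounds for spectral maps. Its global convergence theorem requires uniformly separated spectral bands and a contraction condition. We need neither.

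**Guarantees with a larger rank.** Greedy and local search methods compete with the rank-$r$ optimum after multiplying the rank (Shalev-Shwartz et al., 2011). At condition number $\kappa$, Axiotis and Sviridenko (2021, 2022) obtain ranks $O(r\kappa^2)$ and $O(r(\kappa+\log(1/\zeta)))$, where $\zeta$ is the relative accuracy. Zhang (2022) excludes spurious second-order points by overparameterizing relative to the rank of the unrestricted minimizer. That minimizer may have full rank in our setting.

**Few measurements.** With $m$ linear measurements, convex relaxations have solutions of rank $r+O(\sqrt m)$ (Tantipongpipat et al., 2019; Li and Xie, 2023). Samadi et al. (2018) use one extra dimension for fair PCA with two groups. At the exact rank, Tantipongpipat et al. give a method with exponent $O(m+r^2)$. Song et al. (2024) give an approximation scheme for fair low-rank approximation that is exponential in a polynomial of the rank and the number of groups. Here both $r$ and $m$ enter polynomially, and the supervision Hessian may have full rank.

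**Averaging and enumeration.** Mei et al. (2017) average second-order conditions to bound the error of factorized semidefinite programs. Enumeration in a dominant eigenspace appears in Arora et al. (2010). Describing a state by a few changes of occupation in a small active space is familiar from quantum chemistry (Roos et al., 1980). We prove that such a description is accurate here and that the space can be constructed.

## 3 An Approximation Scheme at the Prescribed Rank

Let $\mathcal K_r$ be the PSD matrices in $\mathbb S^d$ of rank at most $r$, where $1\le r<d$. Consider

$$J(W)=\operatorname{tr}\phi(W)+h(W),\qquad J_r^\star=\min_{\mathcal K_r}J.$$

Both $\phi:\mathbb R\to\mathbb R$ and $h:\mathbb S^d\to\mathbb R$ are twice continuously differentiable, and

$$\phi(0)=\phi'(0)=0,\qquad 0<\mu\le\phi''\le1,\qquad 0\preceq\nabla^2h\preceq H,\qquad \|H\|_{S_p}\le T. \tag{1}$$

Here $H$ is a given PSD operator on $\mathbb S^d$, and $\|H\|_{S_p}$ is the $\ell_p$ norm of its eigenvalues. The linear part of $h$ is arbitrary. Outside Section 5 we take $1\le p<2$ and $T\ge1$.

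Put $\psi=(\phi')^{-1}$. An *operation* is an exact arithmetic operation or comparison, a symmetric eigendecomposition of order at most $d^2$, or an evaluation of $\phi,\phi',\psi,h$ or $\nabla h$.

**Theorem 1 (A fraction of one column).** *For $0<\varepsilon\le1$ and $\zeta>0$, a deterministic algorithm returns $W\in\mathcal K_r$ and $W_+\in\mathcal K_{r+1}$ with*

$$J(W)-J_r^\star\le\max\{\varepsilon(J_r^\star-J_{r+1}^\star),\ \zeta\},\qquad J(W_+)\le J_r^\star+\zeta. \tag{2}$$

*The number of operations is at most*

$$\exp\!\Big(\big(2T/(\mu\varepsilon)\big)^{O(1/(2-p))}\Big)\; d^{O(1)}\,\log\!\Big(2+\frac{J(0)-J_d^\star}{\zeta}\Big), \tag{3}$$

*with absolute implied constants.*

**LogDet with logistic triplets.** The model in the experiments of Hu (2026) is

$$\operatorname{tr}W-\log\det(I+W)+\frac\eta m\sum_{i=1}^m\log\big(1+e^{1+\langle A_i,I+W\rangle}\big),\qquad A_i=u_iu_i^\top-v_iv_i^\top. \tag{4}$$

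The vectors $u_i,v_i$ are differences of features in the unit ball, so $\|A_i\|_F^2\le32$. The operator $H=\frac{\eta}{4m}\sum_iA_i\otimes A_i$ dominates the loss Hessian and has trace at most $8\eta$.

The value of (4) at zero is at most $6\eta$. Since $t-\log(1+t)\ge(t-1)/2$, every PSD matrix at least as good as zero has spectral norm at most $S=12\eta+1$. Set $\phi(t)=t-\log(1+t)$ on $[0,S]$ and continue it with constant second derivative on either side. This preserves the objective on that sublevel set and can only increase it elsewhere on the cone. Hence Theorem 1 applies to (4) with $p=1$, $T=\max\{1,8\eta\}$ and $\mu=(1+S)^{-2}$. The cost is

$$2^{\operatorname{poly}((1+\eta)/\varepsilon)}\operatorname{poly}(d,m)\log(2+1/\zeta)$$

for every rank and every choice of triplets.

**Ridge regularization.** The choice $\phi(t)=t^2/2$ covers ridge-regularized averages of smooth convex losses of Frobenius-bounded measurements. It also covers rectangular matrices $X$. Indeed, the least value of $\|W\|_F^2$ over PSD matrices with off-diagonal block $X$ is $4\|X\|_F^2$, and a balanced factorization attains it at the rank of $X$.

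**Basic estimates.** If $|f(a)-f(b)|\le c|a-b|$ for all eigenvalues $a$ of $A$ and $b$ of $B$, expansion in the two eigenbases gives

$$\|f(A)-f(B)\|_F\le c\|A-B\|_F. \tag{5}$$

The same expansion shows that $\operatorname{tr}\phi$ is $\mu$-strongly convex with 1-Lipschitz gradient. Write

$$Y_W=-\nabla h(W),\qquad q_Y(V)=\operatorname{tr}\phi(V)-\langle Y,V\rangle,\qquad \|E\|_H^2=\langle E,HE\rangle.$$

By (1),

$$0\le J(V)-J(W)-\big[q_{Y_W}(V)-q_{Y_W}(W)\big]\le\tfrac12\|V-W\|_H^2. \tag{6}$$

The gain available from a mode with eigenvalue $x$ is $w(x)=\max_{t\ge0}\{xt-\phi(t)\}$. This function is convex, with $w'=[\psi]_+$. For $x\ge0$ we have $x\le\psi(x)\le x/\mu$.

## 4 How Far Away Can a Better Update Be?

Call $W\in\mathcal K_r$ *stationary* if $\nabla J(W)W=0$. This is the first-order condition for $U\mapsto J(UU^\top)$, so every minimizer satisfies it.

At such a point, $W$ and $Y_W$ share an orthonormal eigenbasis. An *occupied* vector $u_a$ has mass $s_a>0$ in $W$ and eigenvalue $y_a=\phi'(s_a)$ in $Y_W$. An *omitted* vector $v_b\in\ker W$ has eigenvalue $y_b$ in $Y_W$. Our unit of length is

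$$y=[\max_b y_b]_+=[-\lambda_{\min}(\nabla J(W))]_+.$$

If $y=0$, then $W$ is optimal over the whole PSD cone.

Let $E_{ab}=(u_av_b^\top+v_bu_a^\top)/\sqrt2$ and $\nu_{ab}=\|E_{ab}\|_H^2$. The $E_{ab}$ are orthonormal, so $\sum_{a,b}\nu_{ab}^p\le T^p$. Rotate $u_a$ toward $v_b$ through an angle with sine $x\in[0,1]$. The spectrum of $W$ is unchanged, and $W$ moves by

$$\sqrt2\,s_ax\Big(\sqrt{1-x^2}\,E_{ab}+x\,(v_bv_b^\top-u_au_a^\top)/\sqrt2\Big).$$

The squared $H$-norm of the parenthesis is at most $\nu_{ab}+3Tx$. By (6), the change in $J$ is at most

$$-s_ax^2\big(y_b-y_a-s_a\nu_{ab}-3Ts_ax\big). \tag{7}$$

Call a stationary point *nearly ordered* if $y=0$, or if it has rank $r$ and

$$\Big(\sum_{a,b}[y_b-y_a]_+^p\Big)^{1/p}\le 2Ty/\mu. \tag{8}$$

Every second-order stationary factor $U\in\mathbb R^{d\times r}$ gives such a point. If $U$ is rank deficient, perturbing it along a right null vector shows that $y=0$. Otherwise, letting $x\to0$ in (7) gives $y_b-y_a\le s_a\nu_{ab}$. Whenever $y_a<y_b$ we also have $s_a\le y/\mu$, and (8) follows.

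**Theorem 2 (Better updates are close).** *Let $W$ be nearly ordered. If $V\in\mathcal K_r$ and $\gamma=J(W)-J(V)>0$, then*

$$\|V-W\|_F^2\le\frac{4y^2}{\mu^2}\Big(\frac{2Ty^2}{\mu^2\gamma}\Big)^{p/(2-p)}.$$

*Proof.* Necessarily $y>0$, so $W$ has rank $r$. Let $P$ project onto its range. Choose a rank-$r$ orthogonal projector $Q$ with $QV=V$. Set

$$\alpha_a=1-u_a^\top Qu_a,\qquad \beta_b=v_b^\top Qv_b,\qquad n=\|P^\perp Q\|_F^2.$$

These weights lie in $[0,1]$, and $\sum_a\alpha_a=\sum_b\beta_b=n$.

Write $Y=Y_W$, and let $z_1,\dots,z_r$ be an orthonormal basis of the range of $Q$ that diagonalizes $V$. The definition of $w$ and Jensen's inequality give

$$q_Y(V)\ge-\sum_iw(z_i^\top Yz_i)\ge-\langle w(Y),Q\rangle.$$

Stationarity gives $q_Y(W)=-\langle w(Y),P\rangle$. By (6),

$$\gamma\le\sum_b\beta_bw(y_b)-\sum_a\alpha_aw(y_a).$$

In particular $n>0$. Multiply by $n$ and use $0\le w'\le y/\mu$ on $(-\infty,y]$:

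$$n\gamma\le\sum_{a,b}\alpha_a\beta_b\big(w(y_b)-w(y_a)\big)\le\frac y\mu\sum_{a,b}\alpha_a\beta_b[y_b-y_a]_+\le\frac{2Ty^2}{\mu^2}\,n^{2-2/p}.$$

The last step uses (8) and Hölder's inequality, since the numbers $\alpha_a\beta_b$ lie in $[0,1]$ and sum to $n^2$. Thus $n\le(2Ty^2/(\mu^2\gamma))^{p/(2-p)}$.

Finally, $\nabla J(W)\succeq-yP^\perp$ and $\langle\nabla J(W),W\rangle=0$. Strong convexity and $J(V)<J(W)$ imply

$$\tfrac\mu2\|V-W\|_F^2\le y\operatorname{tr}(P^\perp V)=y\langle P^\perp Q,P^\perp(V-W)\rangle\le y\sqrt n\,\|V-W\|_F.$$

Substituting the bound on $n$ finishes the proof. ∎

The example in the introduction attains this bound up to a factor depending only on $p$.

**Searching the ball.** For $0<\varepsilon_0\le1$, define $R$ by

$$R^2=\frac4{\mu^2}\Big(\frac{2T}{\mu^2\varepsilon_0}\Big)^{p/(2-p)}.$$

Every update that improves on $W$ by at least $\varepsilon_0y^2$ lies within distance $Ry$.

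**Proposition 3 (A dimension-free list).** *Given a nearly ordered $W$ with $y>0$, one can construct $\exp(R^{O(1)})$ matrices in $\mathcal K_r$, including $W$, one of which has value at most $J_r^\star+\varepsilon_0y^2$. The construction takes $\exp(R^{O(1)})d^{O(1)}$ operations.*

The proof adds a small proximal term centered at $W$. This opens an interval containing few eigenvalues of the effective matrix $Y$. The proximal minimizer is then a spectral truncation with boundedly many changes of occupation. We guess its effective matrix in the leading eigenspace of $H$. The changed modes may point anywhere in a large cluster of eigenvectors. However, they can be rotated into a small known subspace with little effect on either the spectral cost or the supervision. Appendix A.1 gives the details.

Theorem 1 follows by alternating this search with projected gradient steps and the rotations in (7). When no step makes enough progress, the error is at most $3\varepsilon_0y^2$, whereas a new column gains at least $y^2/(8(1+T))$. Appendix A.2 specifies the algorithm and counts its rounds.

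**Reaching the minimizer itself.** The term involving $\varepsilon$ in (2) disappears when the optimum is stable.

**Theorem 4 (Global convergence under quadratic growth).** *Suppose that, for some $W_*\in\mathcal K_r$ and $0<\sigma\le1$,*

$$J(V)\ge J_r^\star+\sigma\|V-W_*\|_F^2\qquad(V\in\mathcal K_r).$$

*Let $\nabla^2J$ be $L_3$-Lipschitz on $\{W\succeq0:J(W)\le J(0)\}$, and let $\Theta\ge\max\{1,L_3^2(J_r^\star-J_{r+1}^\star)\}$. Given $\sigma$ and $\Theta$, one can find $W\in\mathcal K_r$ with $J(W)\le J_r^\star+\zeta$ within the bound (3), evaluated at $\varepsilon=\sigma^3/(2^{12}(1+T)^4\Theta)$.*

For (4), one can take $\Theta=O((1+\eta)^3)$. The theorem does not require $W_*$ to occupy the leading eigenspace of $Y_{W_*}$. It therefore also applies at stable minimizers where the certificate of Hu (2026) is positive. The proof is in Appendix A.3.

## 5 What Fails at Exponent Two

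Fix any $\phi$ as in (1) that is computable in polynomial time and has $\phi'(1)$ rational. Put $w_0=\phi'(1)-\phi(1)\in(0,1/2]$.

**Theorem 5 (Hardness with the same scaling).** *There is an absolute constant $c>0$ with the following property. Fix $p\ge1$ and $T>0$. Among instances with $d=2r$ and convex quadratic $h$ satisfying $\|\nabla^2h\|_{S_p}\le T$, it is NP-hard to distinguish these cases:*

1. *$J_r^\star=-rw_0$ and $J_r^\star-J_{r+1}^\star\le w_0$.*
2. *$J_{r+k}^\star\ge-(r+k)w_0+cTr^{1-2/p}$ for all $0\le k\le r$.*

*Proof.* Consider 3CNF formulas in which each variable occurs five times. It is NP-hard to distinguish satisfiable formulas from those in which every assignment falsifies a fixed positive fraction of the clauses (Feige, 1998).

Give each clause two binary slack variables. Represent each original or slack variable by two coordinates, with the equation $x+\bar x=1$. For each clause, require its three literals and two slack variables to sum to three. This gives a system $\mathsf Ax=\mathsf b$ in $d=2r$ coordinates. Rows have at most five ones and columns at most six, so $\|\mathsf A\|_2^2\le30$.

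A satisfiable formula gives a binary solution with exactly $r$ ones. In the other case every binary vector violates at least $c_0r$ equations, for an absolute $c_0>0$. To see this, read an assignment from the positive literals. Each falsified clause either violates its own equation or contains a variable that violates $x+\bar x=1$.

Let $\operatorname{off}(W)$ be the off-diagonal part of $W$, and set

$$\Phi(W)=\|\operatorname{off}(W)\|_F^2+\|\mathsf A\operatorname{diag}(W)-\mathsf b\|^2,\qquad h(W)=\lambda\Phi(W)-\phi'(1)\operatorname{tr}W.$$

Choose a rational $\lambda$ between $Tr^{-2/p}/360$ and $Tr^{-2/p}/180$. The Hessian of $\Phi$ has at most $3r^2$ eigenvalues, each at most 60. Hence $\|\nabla^2h\|_{S_p}\le T$. We may assume that $r$ is large enough for $\lambda\le\mu/2$.

If $P$ projects onto the range of $W\succeq0$, strong convexity of $\phi$ gives

$$J(W)\ge-w_0\operatorname{rank}W+\lambda\big(\|W-P\|_F^2+\Phi(W)\big). \tag{9}$$

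A binary solution placed on the diagonal has value $-rw_0$. With (9), this proves case 1 for satisfiable formulas.

In the other case, let $x=\operatorname{diag}(P)$ and round it to the nearest binary vector $\hat x$. Since $P^2=P$,

$$\|\operatorname{off}(P)\|_F^2=\sum_ix_i(1-x_i)\ge\|x-\hat x\|^2.$$

It follows that

$$c_0r\le\|\mathsf A\hat x-\mathsf b\|^2\le60\,\Phi(P)\le3600\big(\Phi(W)+\|W-P\|_F^2\big).$$

Inserting this in (9) gives case 2. ∎

**The boundary.** Suppose P $\ne$ NP and $p\ge2$, and take $\zeta=cT/4$. By Theorem 5, no polynomial-time algorithm achieves the first bound in (2) with $\varepsilon\le cT$. Nor can one reach $J_r^\star+\zeta$ using $k\le cTr^{1-2/p}$ additional columns. For $p>2$, the required excess rank thus grows as a power of $r$.

For $p<2$, taking $\varepsilon=cTr^{1-2/p}$ and $\zeta=\varepsilon/4$ shows that the dependence on $1/\varepsilon$ cannot be polynomial. Exact minimization also remains hard in the triplet model.

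**Proposition 6 (Hardness at every supervision weight).** *For each fixed rational $\eta>0$, it is NP-hard to compute the minimum of (4) over $\mathcal K_1$ to inverse-polynomial accuracy.*

Appendix A.4 gives the reduction.

## 6 Discussion

In the Schatten scale, the difficulty of a rank budget is decided by a count. Exchanging $n$ columns can gain $n$ times the spectral mismatch, while blocking the exchange takes curvature in $n^2$ directions. Averages of smooth losses on bounded data have bounded Hessian trace, so they fall on the tractable side. For triplet learning at fixed weight, the rank-$r$ optimum is NP-hard to attain with $r$ columns and can be matched with $r+1$ in polynomially many operations.

The constants in (3) are far too large for practical use. The operation count assumes exact arithmetic, and we have not carried out a bit-level analysis. Two questions remain. One is the best dependence on $T/\varepsilon$. The other is whether a simple randomized restart can replace the list in Proposition 3.

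## A Proofs

### A.1 Constructing the list

We prove Proposition 3. Replacing $J$ by $J(y\,\cdot)/y^2$ preserves (1) and (8), so assume $y=1$.

Write $a\lesssim b$ when $a\le R^Cb$ for an absolute constant $C$. Say that a set has *few* elements if its size is $\lesssim1$. We have $R\ge2$ and $T,1/\mu,1/\varepsilon_0\lesssim1$.

The list contains $W$, so we may suppose $J(W)-J_r^\star>\varepsilon_0$. By Theorem 2, every minimizer is then within distance $R$ of $W$.

**A proximal target.** Put $\tau=\varepsilon_0/R^2$ and

$$D(V)=\operatorname{tr}\phi(V)-\operatorname{tr}\phi(W)-\langle\phi'(W),V-W\rangle.$$

This lies between $\frac\mu2\|V-W\|_F^2$ and $\frac12\|V-W\|_F^2$. Let $Z$ minimize $J+\tau D$ on $\mathcal K_r$. Then

$$J(Z)+\tau D(Z)\le\min\{J(W),\ J_r^\star+\varepsilon_0/2\}.$$

If $J(W)-J(Z)>\varepsilon_0$, Theorem 2 gives $\|Z-W\|_F\le R$. Otherwise $\tau D(Z)\le\varepsilon_0$, so $\|Z-W\|_F^2\le2R^2/\mu$. In both cases $\|Z-W\|_F\lesssim1$.

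Up to an additive constant, $J+\tau D=(1+\tau)J_\tau$, where

$$J_\tau=\operatorname{tr}\phi+h_\tau,\qquad h_\tau=\frac{h-\tau\langle\phi'(W),\cdot\rangle}{1+\tau}.$$

The function $h_\tau$ satisfies (1). Since $D\ge0$ and $\tau\le1$, it suffices to list some $V\in\mathcal K_r$ with

$$J_\tau(V)\le J_\tau(Z)+\varepsilon_0/4. \tag{10}$$

Set $Y_0=-\nabla h_\tau(W)$, which is known, and $Y_1=-\nabla h_\tau(Z)$. Then $\|Y_1-Y_0\|_F\le T\|Z-W\|_F\lesssim1$.

**The target has few exceptional modes.** The eigenvalue of $Y_0$ on $u_a$ is $y_a$. On $v_b$ it is $y_b/(1+\tau)\le1-\tau/2$. Some $y_b$ equals 1, so (8) shows that few occupied modes have $y_a<1-\tau/8$. Let

$$\mathcal I=[1-3\tau/8,\ 1-\tau/4].$$

By the Hoffman–Wielandt inequality, the ordered eigenvalues of $Y_0$ and $Y_1$ differ by $\tau/8$ or more at few indices. Hence $Y_1$ has few eigenvalues in $\mathcal I$, and at least $r-R^{O(1)}$ eigenvalues above it.

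Let $f_0$ be the continuous function that is zero below $\mathcal I$, equal to $\psi$ above it, and affine on it. Its Lipschitz constant is $\lesssim1$. The matrix $W-f_0(Y_0)$ has few nonzero eigenvalues, each at most $1/\mu$ in absolute value. By (5), $\|Z-f_0(Y_1)\|_F\lesssim1$.

For $\theta\in\mathcal I$, put $f(x)=\psi(x)\mathbf 1\{x>\theta\}$. This agrees with $f_0$ outside $\mathcal I$. Therefore, uniformly in $\theta$,

$$\|Z-f(Y_1)\|_F\lesssim1. \tag{11}$$

The point $Z$ is stationary for $J_\tau$. In a common eigenbasis of $Z$ and $Y_1$, call a vector *exceptional* if it is omitted with $Y_1$-eigenvalue above $\theta$, or occupied with eigenvalue at most $\theta$.

A vector of the first kind, with eigenvalue $\omega$, gives $Z-f(Y_1)$ an eigenvalue of absolute value $\psi(\omega)\ge\omega\ge1/2$. By (11), there are few such vectors and each has $\omega\lesssim1$. Thus at least $r-R^{O(1)}$ occupied vectors lie above $\theta$. Since $\operatorname{rank}Z\le r$, there are also few vectors of the second kind. Their eigenvalues are positive by stationarity.

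Fix $M=\lceil R^C\rceil$ with $C$ a sufficiently large absolute constant. Because $\mathcal I$ contains few eigenvalues, some multiple $\theta\in\mathcal I$ of $1/M$ has distance at least $2/M$ from the spectrum of $Y_1$. For this $\theta$, collect the exceptional vectors in $X=[x_1,\dots,x_k]$ and their eigenvalues in $\Omega=\operatorname{diag}(\omega_1,\dots,\omega_k)$. Then $k\le M$, $0<\omega_l\le M$, and

$$Y_1X=X\Omega,\qquad Z=f(Y_1)+X\chi(\Omega)X^\top,\qquad \chi(\omega)=\begin{cases}\psi(\omega),&\omega\le\theta,\\-\psi(\omega),&\omega>\theta.\end{cases} \tag{12}$$

**Guessing the effective matrix.** Let $\delta$ be a small inverse power of $R$, to be fixed at the end. The constants in $\lesssim$ do not depend on $\delta$.

Let $B_1,\dots,B_t$ be orthonormal eigenmatrices of $H$ for the eigenvalues exceeding $\delta^2$. Then $t\le(T/\delta^2)^2$. Integrating the Hessian gives $Y_1-Y_0=-\bar H(Z-W)$ with $0\preceq\bar H\preceq H$. For a Frobenius unit matrix $E$ orthogonal to every $B_i$,

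$$|\langle E,Y_1-Y_0\rangle|\le\|E\|_H\|Z-W\|_H\lesssim\delta.$$

Take a $\delta$-net of a ball of radius $R^{O(1)}$ about $Y_0$ in $Y_0+\operatorname{span}\{B_i\}$. It contains a matrix $Y'$ with

$$\|Y'-Y_1\|_F\lesssim\delta. \tag{13}$$

**Moving the exceptional modes into a small space.** The matrix $\Sigma=\sum_iB_i^2$ has trace $t$. Let $\mathcal S$ be the span of its eigenvectors with eigenvalue above $\delta^2$, so $\dim\mathcal S\le t/\delta^2$.

Suppose $x,x'$ are unit vectors with $x'-x\perp\mathcal S$, and put $E=x'x'^\top-xx^\top$. Then $\langle B_i,E\rangle=(x'+x)^\top B_i(x'-x)$. Consequently

$$\|E\|_H^2\le T\sum_i\langle B_i,E\rangle^2+\delta^2\|E\|_F^2\le4T(x'-x)^\top\Sigma(x'-x)+2\delta^2\le18T\delta^2. \tag{14}$$

Partition $[-1,M+1]$ into $O(M/\delta)$ intervals of length at most $\delta$. Let $\Pi_j$ be the corresponding spectral projectors of $Y'$, and put $\Pi=\sum_j\Pi_j$. Inside the range of $\Pi_j$, choose any subspace $\mathcal A_j\supseteq\Pi_j\mathcal S$ of dimension

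$$\min\{\operatorname{rank}\Pi_j,\ \dim(\Pi_j\mathcal S)+M\}.$$

The space $\mathcal A=\bigoplus_j\mathcal A_j$ is constructed without knowing $Z$. Its dimension is $(R/\delta)^{O(1)}$.

The components of $\Pi_jx_1,\dots,\Pi_jx_k$ orthogonal to $\Pi_j\mathcal S$ span at most $M$ dimensions. An orthogonal map of the range of $\Pi_j$ therefore carries them into $\mathcal A_j$ while fixing $\Pi_j\mathcal S$ pointwise. Combine these maps, with the identity on $\ker\Pi$, into an orthogonal matrix $O$. It has three properties:

- It fixes $\mathcal S$ pointwise, so $Ox_l-x_l\perp\mathcal S$.
- It satisfies $\|Y'O-OY'\|_2\le\delta$.
- The columns of $\Pi OX$ lie in $\mathcal A$.

By (12) and (13), $\|Y'X-X\Omega\|_F\lesssim\delta$. The same bound then holds with $OX$ in place of $X$. The eigenvalues of $Y'$ on $\ker\Pi$ have distance at least one from each $\omega_l$, so $\|OX-\Pi OX\|_F\lesssim\delta$. For small $\delta$, the polar factor of $\Pi OX$ is thus an orthonormal $k$-frame in $\mathcal A$ at distance $\lesssim\delta$ from $OX$.

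Take a $\delta$-net of the orthonormal $k$-frames in $\mathcal A$, for example by taking polar factors of grid matrices. Also take a $\delta$-net of the diagonal matrices with entries in $[0,M]$. They contain $X'$ and $\Omega'$ with $\|X'-OX\|_F\lesssim\delta$ and $\|\Omega'-\Omega\|_F\le\delta$. Now

$$Y'X'-X'\Omega'=Y'(X'-\Pi OX)+\Pi(Y'OX-OX\Omega)+(\Pi OX-X')\Omega+X'(\Omega-\Omega').$$

In the first term, $Y'$ acts on the range of $\Pi$, where its norm is at most $M+1$. Together with (14), this gives

$$\|Y'X'-X'\Omega'\|_F\lesssim\delta,\qquad \|x_l'x_l'^\top-x_lx_l^\top\|_H\lesssim\delta\quad(l\le k). \tag{15}$$

**The candidates.** For every multiple $\theta\in\mathcal I$ of $1/M$, every $0\le k\le M$, and all net points $Y',X',\Omega'$, form

$$\hat Y=X'\Omega'X'^\top+(I-X'X'^\top)Y'(I-X'X'^\top),\qquad V=f(\hat Y)+X'\chi(\Omega')X'^\top.$$

The columns of $X'$ are exact eigenvectors of $\hat Y$. The second term of $V$ reverses their occupation, so $V\succeq0$. Add $V$ to the list if its rank is at most $r$.

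Consider the choice satisfying (13) and (15). In block form relative to $X'$, one sees that $\|\hat Y-Y'\|_F\le\sqrt2\,\|Y'X'-X'\Omega'\|_F$. Hence $\|\hat Y-Y_1\|_F\lesssim\delta$.

For small $\delta$, all spectra on the segment from $Y_1$ to $\hat Y$ stay at least $1/M$ from $\theta$. Also, $\omega_l'$ and $\omega_l$ lie on the same side of $\theta$. Counting occupied modes gives $\operatorname{rank}V\le\operatorname{rank}Z$, so this $V$ is listed. On $\{x:|x-\theta|\ge1/M\}$, the function $f$ is Lipschitz with constant $(1+M)/\mu$. Equations (5), (12) and (15) give

$$\|V-Z\|_H\lesssim\delta. \tag{16}$$

It remains to compare the spectral costs. Put

$$F(Y)=q_Y(f(Y))=-\sum_{\lambda_i(Y)>\theta}w(\lambda_i(Y)).$$

Along the segment, $\nabla F=-f$. Taking the plus sign for modes above $\theta$ and the minus sign below, we have

$$q_{Y_1}(Z)=F(Y_1)+\sum_l\pm w(\omega_l),\qquad q_{\hat Y}(V)=F(\hat Y)+\sum_l\pm w(\omega_l').$$

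Therefore

$$\begin{aligned}q_{Y_1}(V)-q_{Y_1}(Z)={}&\big[F(\hat Y)-F(Y_1)+\langle\hat Y-Y_1,f(\hat Y)\rangle\big]\\&+\langle\hat Y-Y_1,X'\chi(\Omega')X'^\top\rangle+\sum_l\pm\big(w(\omega_l')-w(\omega_l)\big).\end{aligned}$$

Integration and (5) bound the bracket by $\lesssim\delta^2$. The other terms are $\lesssim\delta$, because $k\le M$ and $\omega_l,\omega_l'\le M$. By (6) and (16), $J_\tau(V)-J_\tau(Z)\lesssim\delta$.

Choosing $\delta=R^{-C'}$ for a sufficiently large absolute $C'$ gives (10). Each net then has dimension, radius and inverse mesh $R^{O(1)}$. The list has $\exp(R^{O(1)})$ members, and the operation bound follows. ∎

### A.2 The complete algorithm

We prove Theorem 1. Set

$$\Lambda=2(1+T),\qquad \varepsilon_0=\frac{\varepsilon}{24\Lambda},\qquad x_0=\frac{\mu}{6Td^2},\qquad \beta_0=\frac{\varepsilon_0x_0}{8d^2}.$$

The gradient of $J$ is $\Lambda/2$-Lipschitz. The first round starts from zero.

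**A projected step.** From the starting point $W_0$, let $W$ be a nearest point of $\mathcal K_r$ to $W_0-\nabla J(W_0)/\Lambda$. It keeps the largest positive eigenvalues, up to $r$ of them. Put

$$\tilde G=\nabla J(W_0)+\Lambda(W-W_0),\qquad N=\tilde G-\nabla J(W),\qquad \xi=\|N\|_F.$$

Since $\xi\le2\Lambda\|W-W_0\|_F$, the usual descent estimate gives

$$J(W_0)-J(W)\ge\tfrac\Lambda4\|W-W_0\|_F^2\ge\xi^2/(16\Lambda). \tag{17}$$

The discarded spectral part is $-\tilde G/\Lambda$, so $\tilde GW=0$. Thus $W$ is exactly stationary for $\tilde J=J+\langle N,\cdot\rangle$, which satisfies (1). Define $y_a,y_b,y$ using $\tilde J$. If $y>0$, the truncation rule shows that $W$ has rank $r$ and every $s_a\ge y/\Lambda$.

For $V\succeq0$, we have $\langle\tilde G,V-W\rangle\ge-y\langle P^\perp,V-W\rangle$, where $P$ projects onto the range of $W$. Hence

$$J(V)-J(W)\ge-(\sqrt d\,y+\xi)\|V-W\|_F+\tfrac\mu2\|V-W\|_F^2. \tag{18}$$

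The same inequality holds for $\tilde J$. In particular,

$$J(W)-J_d^\star\le\bar g:=(\sqrt d\,y+\xi)^2/(2\mu).$$

**The rest of the round.** Use the first applicable case.

1. If $\bar g\le\zeta$, return $W$ and $W_+=W$. Both bounds in (2) hold.

2. If $\xi\ge\beta_0y$, start the next round from $W$.

3. If some pair has $y_b-y_a>s_a\nu_{ab}+y/d^2$, apply the rotation with sine $x_0$ and start the next round there. Here $y/\Lambda\le s_a\le y/\mu$. By (7), $\tilde J$ decreases by at least $s_ax_0^2y/(2d^2)$. The linear perturbation accounts for at most $\sqrt2\,s_ax_0\beta_0y$. Hence $J$ decreases by at least $x_0^2y^2/(4\Lambda d^2)$.

4. Otherwise the left side of (8) is at most $Ty/\mu+y$, so $W$ is nearly ordered for $\tilde J$. Let $V$ minimize $\tilde J$ over the list of Proposition 3. If $J(V)\le J(W)-\varepsilon_0y^2$, start the next round from $V$. If not, return $W$ and $W_+=W+(y/\Lambda)vv^\top$, where $v$ is an omitted unit vector with eigenvalue $y$.

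**Accuracy in case 4.** By (18), both $V$ and every minimizer of $J$ on $\mathcal K_r$ lie within $4\sqrt d\,y/\mu$ of $W$. Therefore

$$J(V)-J_r^\star\le\varepsilon_0y^2+8\beta_0\sqrt d\,y^2/\mu\le2\varepsilon_0y^2.$$

At termination this gives

$$J(W)-J_r^\star\le3\varepsilon_0y^2=\varepsilon y^2/(8\Lambda). \tag{19}$$

Also $v^\top\nabla J(W)v\le-y+\xi\le-y/2$. Smoothness gives $J(W_+)\le J(W)-y^2/(4\Lambda)$, and so

$$J_{r+1}^\star\le J(W_+)\le J_r^\star-y^2/(8\Lambda). \tag{20}$$

Equations (19) and (20) prove (2).

**Number of rounds.** By (17) and the decreases in cases 3 and 4, every nonfinal round lowers $J$ by at least $\bar g/\mathsf P$, where $\mathsf P$ is a fixed polynomial in $d,T,1/\mu,1/\varepsilon$. The gap $J-J_d^\star$ after the round is at most $\bar g$. The round therefore divides this gap by at least $1+1/\mathsf P$.

A nonfinal round has $\bar g>\zeta$, so it starts with gap at least $\zeta/\mathsf P$. There are $O\big(\mathsf P\log(2+\mathsf P(J(0)-J_d^\star)/\zeta)\big)$ rounds. Proposition 3 now gives (3). ∎

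### A.3 Convergence to a stable minimizer

We prove Theorem 4. Run the algorithm with $\varepsilon=\sigma^3/(256\Lambda^4\Theta)$. If it stops in case 1, we are done. Otherwise fix its final value of $y$ and continue with projected steps alone.

Let $W$ be any later iterate, with $\tilde G$ and $\xi$ as above, and put $\rho=\|W-W_*\|_F$. Monotonicity, quadratic growth, (19) and (20) give

$$\rho\le\sigma y/(16\Lambda^2),\qquad L_3\rho\le\sigma/16.$$

These bounds also hold at the point where the algorithm stopped, whose $r$ masses are at least $y/\Lambda$. Hence $W$ has rank $r$ and masses at least $3y/(4\Lambda)$.

Write matrices in blocks relative to the range and kernel of $W$:

$$W=\begin{pmatrix}A&0\\0&0\end{pmatrix},\qquad \tilde G=\begin{pmatrix}0&0\\0&B\end{pmatrix}.$$

The leading block $A_*$ of $W_*$ satisfies $A_*\succeq\frac{y}{2\Lambda}I$. Put $G_*=\nabla J(W_*)$. Since $\operatorname{rank}W_*\le r$ and $G_*W_*=0$, there are $K$ and $B_*$ with

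$$W_*=\begin{pmatrix}A_*&A_*K^\top\\KA_*&KA_*K^\top\end{pmatrix},\qquad G_*=\begin{pmatrix}K^\top B_*K&-K^\top B_*\\-B_*K&B_*\end{pmatrix},\qquad \|K\|_2\le\frac{2\Lambda\rho}{y}.$$

Direct multiplication gives

$$\langle\tilde G+G_*,W-W_*\rangle=\operatorname{tr}\big(K^\top B_*K(A-A_*)\big)+\operatorname{tr}\big(K^\top(B_*-B)KA_*\big).$$

Up to sign, $B_*K$ and $B_*-B$ are blocks of $G_*-\tilde G$, whose Frobenius norm is at most $\Lambda\rho+\xi$. Likewise, $A-A_*$ and $KA_*$ are blocks of $W-W_*$. The expression is therefore at most $2\|K\|_2(\Lambda\rho+\xi)\rho$.

The segment from $W_*$ to $W$ lies in the sublevel set. The trapezoidal rule along it yields

$$J(W)-J_r^\star\le\tfrac12\xi\rho+\|K\|_2(\Lambda\rho+\xi)\rho+L_3\rho^3\le\xi\rho+\tfrac12\sigma\rho^2.$$

Combining this with $\sigma\rho^2\le J(W)-J_r^\star$ and (17), we obtain

$$J(W)-J_r^\star\le\frac{4\xi^2}{\sigma}\le\frac{64\Lambda}{\sigma}\big(J(W_0)-J(W)\big).$$

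Each projected step divides the fixed-rank gap by at least $1+\sigma/(64\Lambda)$. The additional steps fit within (3). ∎

### A.4 Hardness with logistic triplets

We prove Proposition 6. Take a graph on $d$ vertices with edge set $\mathcal E$ and independence number $\alpha$. Place every anchor at the origin, and specify triplets by their differences $(u,v)$.

For each vertex $j$, include $(0,e_j)$. For each edge $ij$, include two copies of $\big((e_i+e_j)/2,(e_i-e_j)/2\big)$ and two copies with $u,v$ interchanged. Add copies of $(0,0)$ until $\vartheta=\eta/m\le d^{-2}$.

Let $J$ denote (4), and write $\ell(z)=\log(1+e^z)$. A vertex contributes $\vartheta\ell(-W_{jj})$. An edge contributes $2\vartheta[\ell(1+W_{ij})+\ell(1-W_{ij})]$. For $W=txx^\top$ with $\|x\|=1$, Taylor expansion gives

$$J(W)-J(0)=t-\log(1+t)-\frac{\vartheta t}2+\frac{\vartheta t^2}8\Big(\sum_jx_j^4+16\ell''(1)\sum_{ij\in\mathcal E}x_i^2x_j^2\Big)+O(\vartheta t^4).$$

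The implied constant is absolute, since $\sum_{i,j}W_{ij}^4\le t^4$.

By Motzkin and Straus (1965), the minimum of $\sum_jz_j^2+2\sum_{ij\in\mathcal E}z_iz_j$ over the probability simplex is $1/\alpha$. It is attained on an independent set. Since $16\ell''(1)>2$, the parenthesis above also has minimum $1/\alpha$.

By convexity of the loss, the radial derivative of $J$ is at least $t/(1+t)-\vartheta/2$. Minimizers therefore have $t\le\vartheta$. Thus $J_1^\star-J(0)=g(1/\alpha)+O(\vartheta^5)$, where

$$g(a)=\min_{0\le t\le\vartheta}\big\{t-\log(1+t)-\vartheta t/2+a\vartheta t^2/8\big\}.$$

For $0<a\le1$, the expression in braces is decreasing on $[0,\vartheta/4]$, so its minimizer is at least $\vartheta/4$. It follows that $g(a)-g(a')\ge(a-a')\vartheta^3/128$ for $a>a'$.

Distinct values of $\alpha$ thus give values of $g(1/\alpha)$ separated by at least $\vartheta^3/(128d^2)$. The remainder is $O(\vartheta^3/d^4)$. For large $d$, an approximation of $J_1^\star$ to within $\vartheta^3/(512d^2)$ determines $\alpha$. ∎
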